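\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A short proof of local controllability for the Boussinesq system\\ with nonlinear Navier boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Montoya. In a smooth bounded domain of $\mathbb R^N$, $N=2,3$, consider the Boussinesq system with an insulated boundary and a Navier condition whose friction law is $C^4$ and vanishes at the origin. Compatible data that are close in $H^3\times H^1$ to a trajectory with zero velocity can be driven exactly to it by one localized heat source and $N-2$ components of a localized force. The only Carleman estimate we need is the classical one for the heat equation, applied to functions that vanish near the boundary. The pressure is never estimated, and a single iteration in time handles all the nonlinear terms.

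\medskip
\noindent\textbf{R\'esum\'e.} Nous donnons une preuve courte d'un th\'eor\`eme de Montoya: dans un domaine born\'e r\'egulier de dimension $N=2,3$, le syst\`eme de Boussinesq avec conditions de Navier non lin\'eaires et paroi isol\'ee est localement contr\^olable aux trajectoires de vitesse nulle par $N-1$ contr\^oles scalaires, pour des donn\'ees r\'eguli\`eres et compatibles. La seule in\'egalit\'e de Carleman utilis\'ee est celle de l'\'equation de la chaleur.
\end{abstract}

\section{Introduction}

In the Boussinesq model, temperature acts on an incompressible fluid through buoyancy. A heat source can therefore take the place of a vertical force, and incompressibility allows one more component of the force to be dropped. This Note gives a short proof of the resulting local controllability theorem when the fluid slips along the wall with nonlinear friction.

Throughout, $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded connected open set with $C^\infty$ boundary and outer unit normal $n$. For $T>0$ we write $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. We fix nonempty open sets $\omega'\Subset\omega\subset\Omega$ and a smooth cutoff function $\chi_\omega$ equal to $1$ on $\omega'$. The control system is
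\begin{equation}\label{main}
\left\{
\begin{array}{ll}
y_t-\nabla\cdot(Dy)+(y\cdot\nabla)y+\nabla p=u\chi_\omega+\theta e_N,\quad \nabla\cdot y=0&\text{in }Q,\\
\theta_t-\Delta\theta+y\cdot\nabla\theta=v1_\omega&\text{in }Q,\\
y\cdot n=0,\quad(\sigma(y,p)n+f(y))_{tg}=0,\quad\nabla\theta\cdot n=0&\text{on }\Sigma,\\
y(0)=y_0,\quad\theta(0)=\theta_0&\text{in }\Omega.
\end{array}\right.
\end{equation}
Here $y$ is the velocity, $\theta$ is the temperature, $(u,v)$ is the control and $e_N$ is the last vector of the canonical basis. We set $Dy=\nu(\nabla y+\nabla y^t)$, with any fixed $\nu>0$, and $\sigma(y,p)=Dy-p\,\mathrm{Id}$. The subscript $tg$ denotes the tangential part, so that $(\sigma(y,p)n)_{tg}=(Dy\,n)_{tg}$. Our controls will vanish outside $\omega'$. For such controls, and with $f(0)=0$ and $A=f'(0)$, the linearization at zero is
\begin{equation}\label{linear}
\left\{
\begin{array}{ll}
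y_t-\nabla\cdot(Dy)+\nabla p=u+\theta e_N,\quad\nabla\cdot y=0,\quad\theta_t-\Delta\theta=v&\text{in }\Omega,\\
y\cdot n=0,\quad(Dy\,n+Ay)_{tg}=0,\quad\nabla\theta\cdot n=0&\text{on }\partial\Omega.
\end{array}\right.
\end{equation}

The local controllability of the Boussinesq system goes back to Fursikov and Imanuvilov \cite{FI98} and Guerrero \cite{Gb}. For no-slip walls, the number of scalar controls was lowered to $N-1$ in \cite{FGIP} under a geometric condition on $\omega$. Carre\~no \cite{Ca} removed that condition, following work on the Stokes and Navier--Stokes systems \cite{CoG,CaG}. Hern\'andez-Santamar\'ia \cite{HS} recently gave a spectral proof of local null controllability in the no-slip case, with cost $Ce^{C/T}$. It rests on a spectral inequality of Chaves-Silva, Ferreira-Silva and Souza \cite{CFS}, which is proved by semiclassical analysis near the boundary.

For the Navier--Stokes system with nonlinear Navier conditions, local controllability is due to Guerrero \cite{Gn}, and local null controllability with $N-1$ controls to Guerrero and Montoya \cite{GM}. Montoya \cite{Mo} extended the latter result to \eqref{main}, and we know of no other proof of his theorem. His argument combines Carleman estimates for the Stokes system with Navier conditions and for the Neumann heat equation, absorbs a local pressure term as in \cite{GM}, constructs controls in weighted spaces, and ends with two fixed point arguments.

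We replace these steps by one inequality for the adjoint of \eqref{linear}, which we write forward in time:
\begin{equation}\label{adjoint}
\left\{
\begin{array}{ll}
\varphi_t-\nabla\cdot(D\varphi)+\nabla\pi=0,\quad\nabla\cdot\varphi=0,\quad\psi_t-\Delta\psi=\varphi_N&\text{in }\Omega,\\
\varphi\cdot n=0,\quad(D\varphi\,n+A^t\varphi)_{tg}=0,\quad\nabla\psi\cdot n=0&\text{on }\partial\Omega.
\end{array}\right.
\end{equation}
We abbreviate $U=(y,\theta)$, $Z=(\varphi,\psi)$ and $c=(u,v)$. For scalar and vector functions alike, $(\cdot,\cdot)$ and $\|\cdot\|$ are the product and norm of $L^2(\Omega)$, and $\|\cdot\|_m$ is the norm of $H^m(\Omega)$. Given $i\in\{1,\dots,N-1\}$ and $h>0$, we use the spaces
\begin{align*}
H&=\{y\in L^2(\Omega)^N:\ \nabla\cdot y=0\text{ in }\Omega,\ y\cdot n=0\text{ on }\partial\Omega\},\qquad W=H\cap H^1(\Omega)^N,\\
Y_m&=L^2(0,T;H^{2m}(\Omega))\cap H^m(0,T;L^2(\Omega)),\qquad m=1,2,\\
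\mathcal C_h&=\{c\in H^2_0(\omega'\times(0,3h))^{N+1}:\ c_i=c_N=0\}.
\end{align*}
The last one carries the full $H^2$ norm in space and time. The targets $(0,\overline p,\overline\theta)$ are those of \cite{Mo}:
\begin{equation}\label{target}
\left\{
\begin{array}{l}
\nabla\overline p=\overline\theta e_N,\quad\overline\theta_t-\Delta\overline\theta=0\ \text{ in }Q,\qquad\nabla\overline\theta\cdot n=0\ \text{ on }\Sigma,\qquad\overline\theta(0)=\overline\theta_0,\\
\overline\theta\in L^\infty(0,T;W^{3,\infty}(\Omega)),\qquad\nabla\overline\theta_t\in L^\infty(Q)^N.
\end{array}\right.
\end{equation}
These conditions force $\overline\theta$ to be constant (Lemma \ref{constant}), which is why it does not appear in \eqref{linear}.

The first result is an observability inequality with a remainder.

\begin{theorem}\label{obs}
Let $A$ be a constant real $N\times N$ matrix and $i\in\{1,\dots,N-1\}$. There is $h_*\in(0,1/3)$ such that, for $0<h\le h_*$ and $s=h^{-7}$, the solution of \eqref{adjoint} with $Z(0)=Z_0\in H\times L^2(\Omega)$ satisfies
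\begin{equation}\label{obsineq}
\|Z(3h)\|\le e^{20s}\sup_{\|c\|_{\mathcal C_h}\le1}\int_0^{3h}(Z,c)\,dt+e^{-s}\|Z_0\|.
\end{equation}
\end{theorem}

The second is Montoya's controllability theorem \cite[Theorem 1.2]{Mo}, with slightly smoother controls.

\begin{theorem}\label{control}
Let $f\in C^4(\mathbb R^N;\mathbb R^N)$ with $f(0)=0$, let $i\in\{1,\dots,N-1\}$ and $T>0$, and let $(0,\overline p,\overline\theta)$ satisfy \eqref{target}. There is $\delta>0$ with the following property. If $y_0\in H^3(\Omega)^N\cap W$ and $\theta_0\in H^1(\Omega)$ satisfy
\begin{equation}\label{compat}
(Dy_0\,n+f(y_0))_{tg}=0\quad\text{on }\partial\Omega
\end{equation}
and $\|y_0\|_3+\|\theta_0-\overline\theta_0\|_1\le\delta$, then there is a control $(u,v)\in H^2_0(\omega'\times(0,T))^{N+1}$ with $u_i\equiv u_N\equiv0$ for which \eqref{main} has a unique solution $(y,\theta)\in Y_2\times Y_1$, and
\[
y(T)=0,\qquad\theta(T)=\overline\theta(T).
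\]
In particular, $u\in L^2(0,T;H^2(\omega)^N)\cap H^1(0,T;L^2(\omega)^N)$ and $v\in L^2(\omega\times(0,T))$.
\end{theorem}

The proof of Theorem \ref{obs} compares three lengths. All components of $Z$ solve one scalar equation, and we cut them off at distance about $h^7$ from the wall. At distance $h^6$ the Carleman weight has already grown by a factor $e^{1/h}$, which outweighs the error made by the cutoff. The remaining layer of width $h^6$ is negligible because, in the weighted norm, $Z$ varies only on lengths $h^4$ or larger. The Navier condition enters through parabolic smoothing alone.

Several ingredients are borrowed. Removing the pressure with the Laplacian, and absorbing boundary contributions by weighted regularity estimates, are ideas from \cite{CoG}; see \cite{RT} for a recent use. Chaves-Silva and Lebeau \cite{CL} make up for a missing boundary condition by taking the Carleman parameter large compared with the frequency. Carleman estimates for products of heat operators appear in \cite{ABDG}. Our final iteration merges the Lebeau--Robbiano method \cite{LR}, in Miller's form with a remainder \cite{Mi}, with the nonlinear time iteration of \cite{ACU,Ma,HS}, a relative of the source term method \cite{LTT}. What we add is the cutoff inside the layer, together with Lemma \ref{recover}, which recovers the layer and the missing component at once. We neither use nor reprove the Carleman inequality of \cite{Mo}.

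Besides textbook facts on Sobolev spaces, semigroups and the heat equation, we quote two results: the regularity of the stationary Stokes problem, \eqref{elliptic}, and the Carleman estimate for the Dirichlet heat equation, \eqref{FI}. Theorem \ref{obs} is proved in Section \ref{sec2} and Theorem \ref{control} in Section \ref{sec3}.

\section{An observability inequality}\label{sec2}

In this section $C$ denotes positive constants independent of $h$ and of the functions being estimated.

We recall the regularity of the stationary slip problem; see \cite{SoS,ShS} for $m=0$ and the general theory \cite{ADN} for higher orders. Let $m\ge0$, $F\in H^m(\Omega)^N$ and $G\in H^{m+1}(\Omega)^N$. If $y\in W$ satisfies $\int_\Omega Dy:\nabla\varphi=(F,\varphi)+\int_{\partial\Omega}G\cdot\varphi$ for all $\varphi\in W$, then $y\in H^{m+2}(\Omega)^N$ and
\begin{equation}\label{elliptic}
\|y\|_{m+2}\le C_m\bigl(\|F\|_m+\|G\|_{m+1}+\|y\|\bigr).
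\end{equation}

The weak form of \eqref{linear} is $(U_t,Z)+a(U,Z)=(c,Z)$ for all $Z\in W\times H^1(\Omega)$, where
\[
a(U,Z)=\int_\Omega\bigl(Dy:\nabla\varphi+\nabla\theta\cdot\nabla\psi-\theta\varphi_N\bigr)+\int_{\partial\Omega}Ay\cdot\varphi.
\]
Korn's inequality and the trace inequality $\|y\|^2_{L^2(\partial\Omega)}\le C\|y\|\|y\|_1$ give
\begin{equation}\label{coercive}
a(U,U)\ge C^{-1}\|U\|_1^2-C\|U\|^2.
\end{equation}
Hence $a$ defines an analytic semigroup $S(t)$ on $H\times L^2(\Omega)$, and the solution of \eqref{adjoint} is $Z(t)=S(t)^*Z_0$.

\begin{lemma}\label{smooth}
The solutions of \eqref{adjoint} are smooth on $\overline\Omega\times(0,1]$, and for all integers $k,m\ge0$,
\begin{equation}\label{smoothing}
\|\partial_t^kZ(t)\|_m\le C_{k,m}\,\tau^{-k-m/2}\|Z(t-\tau)\|,\qquad0<\tau\le t\le1.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the generator of $S(t)^*$. Repeated use of \eqref{elliptic} with $G=-A^t\varphi$, and of the regularity of the Neumann problem, gives $\|Z\|_{2j}\le C_j\sum_{l\le j}\|\mathcal L^lZ\|$ on the domain of $\mathcal L^j$. By analyticity, $\mathcal L^lS(\tau)^*$ has norm at most $C_l\tau^{-l}$. This proves \eqref{smoothing} for even $m$. Odd $m$ follows by interpolation.
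\end{proof}

Fix balls $\omega_0\Subset\omega_1\Subset\omega'$. For an interval $I=(t_-,t_+)$ put
\[
\ell(t)=\frac{|I|^2}{4(t-t_-)(t_+-t)}\ge1.
\]
We use the estimate of Fursikov and Imanuvilov \cite{FI96} in the following form; its dependence on $|I|$ is given in \cite[Lemma 1.3]{FG}. There are $C>0$ and $\eta\in C^\infty(\overline\Omega)$, depending only on $\Omega$ and $\omega_0$, with
\[
0<\eta<1\ \text{ in }\Omega,\qquad\eta=0\ \text{ and }\ \nabla\eta\ne0\ \text{ on }\partial\Omega,
\]
such that
\begin{equation}\label{FI}
s^3\iint_{\Omega\times I}e^{-2s\ell(1-\eta)}|w|^2\le C\iint_{\Omega\times I}e^{-2s\ell(1-\eta)}|w_t-\Delta w|^2
\end{equation}
whenever $s\ge C(1+|I|^{-1})$ and $w\in C^\infty(\overline\Omega\times\overline I)$ vanishes on $(\partial\Omega\cup\omega_0)\times I$. In the usual notation, the parameter $\lambda$ has been fixed, $\eta$ is a multiple of $e^{\lambda\eta^0}-1$, and our $s$ is a multiple of the usual one divided by $|I|^2$.

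From now on $h$ is small and
\[
I=(h,2h),\qquad s=h^{-7},\qquad\rho(t)=e^{-s\ell(t)},\qquad P=\Delta(\nu^{-1}\partial_t-\Delta)(\partial_t-\Delta).
\]
Thus the Carleman weight is $\rho e^{s\ell\eta}\le1$, and $\rho$ is its value on the wall.

\begin{lemma}\label{carleman}
If $h$ is small enough and $w\in C^\infty(\overline\Omega\times\overline I)$ vanishes for $x$ in $\omega_0$ and for $x$ near $\partial\Omega$, then
\[
\|\rho e^{s\ell\eta}w\|_{L^2(\Omega\times I)}\le\|\rho e^{s\ell\eta}Pw\|_{L^2(\Omega\times I)}.
\]
\end{lemma}

\begin{proof}
For $\mu>0$, apply \eqref{FI} to $w(x,\mu t)$ on the interval $\mu^{-1}I$. This gives \eqref{FI} on $I$ for the operator $\mu\partial_t-\Delta$, with the same constant, provided $s\ge C(1+\mu/h)$. Letting $\mu\to0$ covers $\mu=0$ as well. For small $h$ the condition on $s$ holds for $\mu=0,\nu^{-1},1$, and $s^3\ge C$. Apply the three inequalities in succession; each operator preserves the vanishing conditions.
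\end{proof}

The next lemma involves no evolution equation. We write $Z'$ for $Z$ with the component $\varphi_i$ deleted, and $\Omega_\varepsilon=\{x\in\Omega:\eta(x)>\varepsilon\}$.

\begin{lemma}\label{recover}
For all small $\varepsilon>0$ and all $Z=(\varphi,\psi)\in H^5(\Omega)^{N+1}$ with $\varphi\in W$,
\[
\|Z\|^2\le C\bigl(\|Z'\|_{L^2(\Omega_\varepsilon)}+\varepsilon^5\|Z\|_5\bigr)\|Z\|_2,
\]
with $C$ independent of $\varepsilon$.
\end{lemma}

\begin{proof}
The field $\varphi$ is orthogonal to $\nabla(x_i\varphi_i)$, and $\partial_i\varphi_i=-\sum_{k\ne i}\partial_k\varphi_k$. Therefore
\[
\|\varphi_i\|^2=\sum_{k\ne i}\int_\Omega x_i\bigl(\varphi_i\,\partial_k\varphi_k-\varphi_k\,\partial_k\varphi_i\bigr)\le C\|\varphi_i\|\|Z'\|_1+C\|Z'\|\|Z\|_1.
\]
Young's inequality and $\|Z'\|_1^2\le C\|Z'\|\|Z'\|_2$ give $\|Z\|^2\le C\|Z'\|\|Z\|_2$.

Near the boundary we can use coordinates $(x',\eta)$ with $x'\in\partial\Omega$. Writing $Z'(x',\eta)=Z'(x',\eta+\varepsilon)-\int_\eta^{\eta+\varepsilon}\partial_\eta Z'$ for $0<\eta<\varepsilon$, we find
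\[
\|Z'\|\le C\|Z'\|_{L^2(\Omega_\varepsilon)}+C\varepsilon\|Z'\|_1\le C\|Z'\|_{L^2(\Omega_\varepsilon)}+C\|Z'\|^{4/5}\bigl(\varepsilon^5\|Z'\|_5\bigr)^{1/5}.
\]
A second use of Young's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{obs}]
We may assume $\|Z_0\|=1$ and $\|Z(3h)\|>e^{-s}$. Then Lemma \ref{smooth} gives
\begin{equation}\label{crude}
\|Z(t)\|\ge C^{-1}e^{-s},\qquad\|\partial_t^kZ(t)\|_m\le C_{k,m}h^{-k-m/2}\qquad(h/2\le t\le3h).
\end{equation}
In particular $\|Z(3h)\|\le C$, so it suffices to show that the supremum in \eqref{obsineq} is at least $e^{-19s}$. Set
\[
E=\|\rho Z\|_{L^2(\Omega\times I)},\qquad M=\|Z'\|_{H^5(\omega_1\times I)}.
\]
On the middle half of $I$ we have $\ell\le4/3$. Hence, for small $h$,
\begin{equation}\label{lower}
E\ge C^{-1}h^{1/2}e^{-7s/3}\ge e^{-3s}.
\end{equation}

\emph{Step 1: weighted derivatives.} We claim that
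\begin{equation}\label{weighted}
\|e^{2\ell}\rho\,\partial_t^kZ\|_{L^2(I;H^m(\Omega))}\le C_{k,m}\,h^{-8k-4m}E.
\end{equation}
If $\ell(t)\le4$, then $t$ is at distance at least $h/16$ from the ends of $I$. So $[t-h^8,t]\subset I$, and $|\ell'|\le C/h$ on this interval. Since $sh^7=1$, it follows that $\rho(t)\le C\rho(t-h^8)$. By \eqref{smoothing} with $\tau=h^8$,
\[
e^{2\ell(t)}\rho(t)\|\partial_t^kZ(t)\|_m\le C_{k,m}h^{-8k-4m}\rho(t-h^8)\|Z(t-h^8)\|.
\]
We square this and integrate over $\{\ell\le4\}$. Where $\ell>4$, we have $e^{2\ell}\rho\le e^{8-4s}\le E$ by \eqref{lower}, and we use \eqref{crude}. This proves \eqref{weighted}.

\emph{Step 2: the cutoff.} Taking the divergence of the first equation in \eqref{adjoint} gives $\Delta\pi=0$, so $\Delta(\nu^{-1}\partial_t-\Delta)\varphi=0$. As $(\partial_t-\Delta)\psi=\varphi_N$, we get $PZ=0$.

Let $\chi(x)=\chi_0(s\eta(x))\chi_1(x)$, with fixed smooth functions $\chi_0,\chi_1$ such that $\chi_0=0$ on $(-\infty,1]$, $\chi_0=1$ on $[2,\infty)$, $\chi_1=0$ on $\omega_0$, and $\chi_1=1$ outside a compact subset of $\omega_1$. Then $P(\chi Z')=[P,\chi]Z'$ is a combination of space-time derivatives of $Z'$ of order at most $5$. Its coefficients are bounded by $Cs^6$ and supported in $\{s\eta\le2\}\cup\omega_1$. The Carleman weight is at most $e^{2\ell}\rho$ on the first set and at most $1$ on the second. Lemma \ref{carleman} and \eqref{weighted} therefore give
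\[
\|\rho e^{s\ell\eta}\chi Z'\|_{L^2(\Omega\times I)}\le Cs^6\bigl(h^{-40}E+M\bigr).
\]
Take $\varepsilon=h^6$. On $\Omega_\varepsilon\setminus\omega_1$ we have $\chi=1$ and $e^{s\ell\eta}\ge e^{1/h}$. Since $e^{1/h}$ dominates every power of $1/h$, we obtain, for small $h$,
\begin{equation}\label{interior}
\|\rho Z'\|_{L^2(\Omega_\varepsilon\times I)}\le M+Ce^{-1/h}h^{-42}\bigl(h^{-40}E+M\bigr)\le2M+h^{10}E.
\end{equation}

\emph{Step 3: the layer and the missing component.} Multiply the inequality of Lemma \ref{recover} by $\rho^2$ and integrate over $I$. By the Cauchy--Schwarz inequality, \eqref{interior}, and \eqref{weighted} with $k=0$ and $m=5,2$,
\[
E^2\le C\bigl(M+h^{10}E+h^{30}h^{-20}E\bigr)h^{-8}E\le Ch^{-8}ME+Ch^2E^2.
\]
The last term is absorbed for small $h$. Then \eqref{lower} gives $M\ge C^{-1}h^8E\ge e^{-4s}$.

\emph{Step 4: the observation.} Let $BZ$ be $Z$ with its components $\varphi_i$ and $\varphi_N$ replaced by zero. Choose $\kappa\in C_c^\infty(\omega'\times(h/2,3h))$ equal to $1$ on $\omega_1\times I$, with derivatives of order $m$ bounded by $C_mh^{-m}$. Put $g=\kappa BZ$, extended by zero to $\mathbb R^{N+1}$. Since $\varphi_N=\psi_t-\Delta\psi$, we have $M\le C\|g\|_{H^7}$. Interpolation in $\mathbb R^{N+1}$ and \eqref{crude} give
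\[
e^{-8s}\le M^2\le C\|g\|_{L^2}\|g\|_{H^{14}}\le Ch^{-14}\|g\|_{L^2},
\]
so $\|g\|_{L^2}\ge e^{-9s}$. Finally, $c=\kappa g$ belongs to $\mathcal C_h$ and satisfies
\[
\|c\|_{\mathcal C_h}\le Ch^{-2}\le e^s,\qquad\int_0^{3h}(Z,c)\,dt=\|g\|_{L^2}^2\ge e^{-18s}.
\]
The supremum in \eqref{obsineq} is thus at least $e^{-19s}$.
\end{proof}

\section{Local controllability for the nonlinear system}\label{sec3}

We begin with the linear control result that is dual to Theorem \ref{obs}.

\begin{proposition}\label{approx}
Let $0<h\le h_*$, $s=h^{-7}$ and $U_0\in H\times L^2(\Omega)$. There is $c\in\mathcal C_h$ such that the solution of \eqref{linear} with $U(0)=U_0$ satisfies
\[
\|c\|_{\mathcal C_h}\le e^{20s}\|U_0\|,\qquad\|U(3h)\|\le e^{-s}\|U_0\|.
\]
\end{proposition}

\begin{proof}
Assume $\|U_0\|=1$. We have $U(3h)=S(3h)U_0+\Lambda c$, where
$(\Lambda c,Z_0)=\int_0^{3h}(c(3h-t),Z(t))\,dt$. The set
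\[
K=\bigl\{\Lambda c+V:\ \|c\|_{\mathcal C_h}\le e^{20s},\ V\in H\times L^2(\Omega),\ \|V\|\le e^{-s}\bigr\}
\]
is convex and weakly compact. Time reversal is an isometry of $\mathcal C_h$, so the maximum of $(\cdot,Z_0)$ on $K$ is the right-hand side of \eqref{obsineq}. On the other hand, $(-S(3h)U_0,Z_0)\le\|Z(3h)\|$. By Theorem \ref{obs} and the Hahn--Banach separation theorem, $-S(3h)U_0\in K$.
\end{proof}

Next we identify the targets.

\begin{lemma}\label{constant}
If \eqref{target} holds, then $\overline\theta$ is constant in $Q$.
\end{lemma}

\begin{proof}
For $k<N$ we have $\partial_k\overline\theta=\partial_N\partial_k\overline p=0$. So, for almost every $t$, the function $g=\partial_N\overline\theta(\cdot,t)\in C^1(\overline\Omega)$ satisfies $\partial_1g=0$ in $\Omega$ and $gn_N=0$ on $\partial\Omega$. At a point where $x_1+x_N$ is maximal on $\overline\Omega$, the normal is $(e_1+e_N)/\sqrt2$. Near this point, $g$ vanishes on the boundary and $e_1$ is transverse to the boundary. Hence $g$ vanishes on a nonempty open subset of $\Omega$. Solutions of the heat equation are analytic in $x$ and $\Omega$ is connected, so $g=0$. Thus $\nabla\overline\theta=0$ and $\overline\theta_t=\Delta\overline\theta=0$.
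\end{proof}

We also need the solvability of \eqref{main} for small data and a given control. This is standard (compare \cite{Gn,GM}), and we include a proof for completeness. From now on $A=f'(0)$ and $r(y)=f(y)-Ay$, and constants may depend on $T$ and $f$.

\begin{proposition}\label{cauchy}
Let $f$ be as in Theorem \ref{control}. Let $y_0\in H^3(\Omega)^N\cap W$ satisfy \eqref{compat}, and let $\theta_0\in H^1(\Omega)$ and $c\in H_0^2(\omega'\times(0,T))^{N+1}$. If $d=\|y_0\|_3+\|\theta_0\|_1+\|c\|_{H^2}$ is small enough, then \eqref{main} has a solution with $\|U\|_{Y_2\times Y_1}\le Cd$. Solutions of this regularity are unique on every interval $(0,t)$, $t\le T$.
\end{proposition}

\begin{proof}
\emph{The linear problem.} Consider, for $y$ with values in $W$,
\begin{equation}\label{stokes}
y_t-\nabla\cdot(Dy)+\nabla p=F\ \text{ in }Q,\qquad(Dy\,n+Ay)_{tg}=G_{tg}\ \text{ on }\Sigma,\qquad y(0)=y_0,
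\end{equation}
and put $d_1=\|y_0\|_1+\|F\|_{L^2(Q)}+\|G\|_{H^1(Q)}$. We estimate the Galerkin approximations. Testing with $y$ bounds $y$ by $Cd_1$ in $L^\infty(0,T;L^2)\cap L^2(0,T;H^1)$. Now test with $y_t$. Extend $n$ smoothly to $\overline\Omega$, and write $\partial_n=n\cdot\nabla$ and $\widetilde G=G-Ay$. By the divergence theorem, the boundary term is
\[
\int_{\partial\Omega}\widetilde G\cdot y_t=\frac{d}{dt}(\widetilde G,\partial_ny)-(\widetilde G_t,\partial_ny)+\bigl(\partial_n\widetilde G+(\nabla\cdot n)\widetilde G,\,y_t\bigr).
\]
Integration in time and Korn's inequality give
\[
\|y_t\|_{L^2(Q)}^2+\|y(T)\|_1^2\le Cd_1\bigl(d_1+\|y_t\|_{L^2(Q)}+\|y(T)\|_1\bigr).
\]
Passing to the limit and using \eqref{elliptic}, we obtain $\|y\|_{Y_1}\le Cd_1$.

Suppose in addition that $y_0\in H^3$, $F\in Y_1$, $G\in X:=H^2(Q)\cap L^2(0,T;H^3(\Omega))$, and $(Dy_0\,n+Ay_0)_{tg}=G(0)_{tg}$. Let $w\in Y_1$ solve \eqref{stokes} with data $F_t$, $G_t$ and initial value $\mathbb P(\nabla\cdot(Dy_0)+F(0))\in W$, where $\mathbb P$ is the Leray projector. By the compatibility condition, $y_0+\int_0^tw$ solves \eqref{stokes}, so $y_t=w$. Then \eqref{elliptic} with $m=1,2$ yields
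\begin{equation}\label{Y2}
\|y\|_{Y_2}\le C\bigl(\|y_0\|_3+\|F\|_{Y_1}+\|G\|_X\bigr).
\end{equation}

\emph{The nonlinear terms.} On the ball of radius $R\le1$ of $Y_2\times Y_1$, the map
\[
U\longmapsto\bigl((y\cdot\nabla)y,\ y\cdot\nabla\theta,\ r(y)\bigr)\in Y_1\times L^2(Q)\times X
\]
is Lipschitz with constant $CR$. Indeed, $Y_2$ embeds in $C([0,T];H^3)$, $H^1(0,T;H^2)$ and $C^1([0,T];H^1)$. In particular $y,\nabla y\in L^\infty(Q)$ and $y_t\in L^4(Q)$. As $H^2(\Omega)$ is an algebra, the first two entries come from bounded bilinear maps. The derivatives of $r(y)$ in the norm of $X$ are sums of terms $r^{(j)}(y)[\partial^{\alpha_1}y,\dots,\partial^{\alpha_j}y]$ with $1\le j\le3$. Except in $r''(y)[y_t,y_t]$, all the arguments but at most one are first-order space derivatives. So each product of derivatives is a bounded $j$-linear map from $Y_2$ to $L^2(Q)$. The claim follows because $r(0)=0$, $r'(0)=0$, and $r^{(j)}$ is locally Lipschitz for $j\le3$.

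\emph{Existence and uniqueness.} Given $(\hat y,\hat\theta)$ in this ball with $\hat y(0)=y_0$, let $\theta\in Y_1$ solve the Neumann heat equation with source $v-\hat y\cdot\nabla\hat\theta$ and initial value $\theta_0$. Then solve \eqref{stokes} with $F=u+\theta e_N-(\hat y\cdot\nabla)\hat y$ and $G=-r(\hat y)$. Estimate \eqref{Y2} applies because of \eqref{compat}. The resulting map is bounded by $C_0(d+R^2)$ and has Lipschitz constant $C_0R$. Take $R=2C_0d$. Since $H^3$ is the trace space of $Y_2$, the domain of the map is nonempty if $C_0$ is chosen large. For small $d$ the map is a contraction of this closed set, and its fixed point is the required solution.

If $U^1,U^2$ are two solutions, their velocities are bounded and $f$ is locally Lipschitz. The energy estimate gives
\[
\frac d{dt}\|U^1-U^2\|^2\le C\bigl(1+\|U^2\|_{L^\infty(\Omega)}^2\bigr)\|U^1-U^2\|^2.
\]
The coefficient is integrable in time, so Gronwall's lemma gives uniqueness.
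\end{proof}

\begin{proof}[Proof of Theorem \ref{control}]
By Lemma \ref{constant}, replacing $(p,\theta)$ by $(p-\overline p,\theta-\overline\theta)$ leaves the equations and boundary conditions of \eqref{main} unchanged. So we may assume that the target is zero. For a large number $s_0$, define
\[
s_k=(1.005)^ks_0,\qquad h_k=s_k^{-1/7},\qquad t_0=0,\qquad t_{k+1}=t_k+3h_k,\qquad\delta=e^{-100s_0}.
\]
If $s_0$ is large, then $h_k\le h_*$ for all $k$ and $t_\infty=\lim t_k<T$. We construct controls $c^k\in H_0^2(\omega'\times(t_k,t_{k+1}))^{N+1}$, with vanishing components $i$ and $N$ and extended by zero, such that
\begin{equation}\label{induction}
\|U(t_k)\|\le e^{-100s_k},\qquad\|c^k\|_{H^2}\le e^{-80s_k}.
\end{equation}
The quantity $\delta+\sum_ke^{-80s_k}$ tends to zero as $s_0\to\infty$. For large $s_0$, Proposition \ref{cauchy} therefore applies to any finite or infinite sum of such controls, and gives a solution $U$ on $(0,T)$ with
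\begin{equation}\label{bounded}
\sup_{0\le t\le T}\|y(t)\|_3\le1.
\end{equation}
By uniqueness, $U$ on $[0,t_k]$ depends only on $c^0,\dots,c^{k-1}$, so the controls can be chosen one at a time.

The first bound in \eqref{induction} holds for $k=0$. Suppose that it holds for some $k$. Let $c^k$ be the control of Proposition \ref{approx} for $h=h_k$ and the datum $U(t_k)$, translated to $I_k=(t_k,t_{k+1})$, and let $U^{\rm lin}$ be the corresponding solution of \eqref{linear}. Then $c^k$ satisfies \eqref{induction}, and
\[
\|U^{\rm lin}(t_{k+1})\|\le e^{-101s_k},\qquad b:=\|U(t_k)\|+\|c^k\|_{L^2}\le2e^{-80s_k}.
\]
On $I_k$ the nonlinear solution satisfies, for all $Z=(\varphi,\psi)\in W\times H^1(\Omega)$,
\[
(U_t,Z)+a(U,Z)=(c^k,Z)-\mathcal N(Z),\qquad\mathcal N(Z)=((y\cdot\nabla)U,Z)+\int_{\partial\Omega}r(y)\cdot\varphi.
\]
In what follows $C$ is independent of $k$ and $s_0$. Take $Z=U$. The convective term vanishes, and $|r(y)|\le C|y|^2\le C|y|$ by \eqref{bounded}. Hence \eqref{coercive}, the trace inequality and Gronwall's lemma give
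\begin{equation}\label{energy}
\sup_{I_k}\|U\|+\|U\|_{L^2(I_k;H^1)}\le Cb.
\end{equation}
It follows that $\|y\|_{L^\infty(\Omega)}\le C\|y\|_2\le C\|y\|^{1/3}\|y\|_3^{2/3}\le Cb^{1/3}$ on $I_k$, and so
\[
|\mathcal N(Z)|\le Cb^{1/3}\|U\|_1\|Z\|_1.
\]
The difference $U-U^{\rm lin}$ vanishes at $t_k$ and solves the linear problem with right-hand side $-\mathcal N$. Its energy estimate and \eqref{energy} bound it by $Cb^{4/3}$ in $L^2(\Omega)$. Since $\frac43\cdot80>101$,
\[
\|U(t_{k+1})\|\le e^{-101s_k}+Cb^{4/3}\le Ce^{-101s_k}\le e^{-100.5s_k}=e^{-100s_{k+1}},
\]
provided $s_0$ is large. This closes the induction.

The series $c=\sum_kc^k$ converges in $H_0^2(\omega'\times(0,T))^{N+1}$, and $c_i=c_N=0$. By \eqref{induction} and continuity, the corresponding solution satisfies $U(t_\infty)=0$. The control vanishes on $(t_\infty,T)$, so the estimate \eqref{energy} on that interval, with $b=0$, gives $U(T)=0$.
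\end{proof}

\noindent\textbf{Some open questions.} The exponents above were chosen for convenience. The argument does not give the cost $Ce^{C/T}$ that is known for no-slip walls \cite{HS}, and one may ask whether that bound holds under Navier conditions. Our proof also says nothing about targets with nonzero velocity, for which the adjoint pressure is no longer harmonic and the identity $PZ=0$ is lost.

\end{document}
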